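# Beyond the Reduction from SAR to SCAR: The Minimax Cost of Discrete Propensity Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from positive and unlabeled data with an unknown selection bias is possible when the bias is constant on each of $K$ strata and each stratum contains a purely positive subdomain. We determine how many labels this takes. We consider the zero-one risk on a fixed dataset of $n$ examples, a finite hypothesis space, and propensity scores in a known interval $[a,\Gamma a]$. The positive subdomain comes from a finite family and covers at least a fraction $\gamma$ of each stratum. We find the minimax estimation error and the minimax excess risk of proper learners, up to constants that depend only on $\Gamma$ and $\gamma$. When labels are scarce, we also find the exact constant. For families of bounded size, $K=o(n)$ and $an=K^\alpha$ with $1-\frac1r<\alpha<1-\frac1{r+1}$, both errors tend to $(1-\gamma)/\big(2T_r(\frac{\Gamma+1}{\Gamma-1})\big)$ as $K\to\infty$, where $T_r$ is the Chebyshev polynomial. For risk estimation, weighting by one estimated propensity score per stratum is rate-optimal when $a$ is constant, but can lose an unbounded factor when $a\to0$.

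## 1 Introduction

In positive and unlabeled (PU) data, some positive examples carry a label and all other examples carry none. Reports of rare side effects are of this kind: a report confirms a case, while silence says little. Elkan and Noto [4] studied the *Selected Completely At Random* (SCAR) setting, in which all positives are equally likely to be labeled.

Bekker, Robberechts and Davis [1] introduced the *Selected At Random* (SAR) setting, in which this probability, the propensity score, varies between examples. To make unknown scores learnable, they let them depend on a subset of the attributes only. If these *propensity attributes* are discrete, the data splits into $K$ strata, and a SCAR method can be applied to each.

This reduction needs labels in most strata, and $k$ binary attributes give $K=2^k$ strata. Its authors note this drawback and turn to joint estimation with parametric models. That leaves open whether the cost comes from the reduction or from the assumption itself.

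We answer this question with matching upper and lower bounds. We use the fixed-dataset, finite-hypothesis-space framework of [1], with bounded propensity ratios and a positive subdomain in every stratum. When labels are rare, far fewer labels than strata can suffice. The optimal error then falls in steps whose heights we compute exactly (Proposition 1). We also give the minimax rate for all numbers of strata, examples and hypotheses (Proposition 2), and show how far the reduction falls short of it (Proposition 3). The lower bounds hold for classes that do not overlap and a positive subdomain that is known. They are agnostic: no hypothesis is assumed to be accurate.

## 2 Preliminaries

A dataset has $n$ examples with observed attributes and hidden classes $y\in\{0,1\}^n$. The labels $s_i\in\{0,1\}$ are independent, with $\Pr(s_i=1)=y_ie_i$, where $e_i$ is the propensity score. As in [1], the dataset is fixed and only the labels are random. A hypothesis is a vector $h\in\{0,1\}^n$, and its risk is
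$$R(h)=\frac1n\sum_{i=1}^n|h_i-y_i|.$$
For this risk, the propensity-weighted estimator of [1] with scores $\hat e$ is
$$\hat R(h\mid\hat e,s)=\frac1n\sum_{i=1}^n\Big(h_i+(1-2h_i)\frac{s_i}{\hat e_i}\Big).\tag{1}$$
It is unbiased when $\hat e=e$. For other fixed scores, each positive example contributes a bias proportional to $1-e_i/\hat e_i$ [1, Proposition 3].

We fix $\Gamma>1$ and $\gamma\in(0,1)$ throughout. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on these two numbers. With $T_r$ the Chebyshev polynomial of degree $r$, put
$$\rho=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad \delta_r=\frac1{T_r\big(\frac{\Gamma+1}{\Gamma-1}\big)}=\frac2{\rho^{-r}+\rho^r}\in[\rho^r,2\rho^r].$$

## 3 Stratified Labeling Mechanisms

The parameters are integers $n\ge1/(1-\gamma)$, $1\le K\le n$ and $V\ge1$, and a number $a\in(0,1/\Gamma]$. We write $b=\Gamma a$ and $m=an$, and we always assume $m\ge V$.

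**Definition 1 (Design).** A *design* consists of

- a partition of the examples into at most $K$ strata $I_j$, of sizes $n_j$;
- a family $\mathcal A$ of at most $2^V$ sets of examples, with $|A\cap I_j|\ge\gamma n_j$ for all $A\in\mathcal A$ and all $j$;
- a space $\mathcal H$ of at most $2^V$ hypotheses.

A pair $(y,e)$ is *admissible* if $e\in[a,b]^n$ is constant on each stratum and some $A^*\in\mathcal A$ contains only positives.

The strata are the configurations of the propensity attributes. The set $A^*$ expresses the positive subdomain assumption [2, 12], one of the conditions under which the reduction of [1] applies. The learner knows the design and the parameters, but not $y$, $e$ or $A^*$. The expected number of labels lies between $\gamma m$ and $\Gamma m$.

**Definition 2 (Minimax Errors).** The minimax estimation error and the minimax excess risk are
$$\mathcal E=\sup_{\text{design}}\ \inf_{\hat R}\ \sup_{(y,e)}\ \mathbb E\max_{h\in\mathcal H}|\hat R(h)-R(h)|,$$
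$$\mathcal L=\sup_{\text{design}}\ \inf_{\hat h}\ \sup_{(y,e)}\ \mathbb E\Big[R(\hat h)-\min_{h\in\mathcal H}R(h)\Big].$$
Here $(y,e)$ is admissible, procedures may be randomized, and $\hat h\in\mathcal H$.

Minimizing an estimated risk shows that $\mathcal L\le2\mathcal E$.

## 4 Limits of Learning with Stratified Labeling Mechanisms

Both errors are governed by the thresholds
$$m_r=r\,K^{1-1/r}\,V^{1/r},\qquad r=1,2,\dots$$
For fixed $r$ and equal strata, this is the order of the number of labels at which about $V$ strata receive $r$ labels each. We first treat scarce labels and then the general case. The appendix contains all proofs.

### 4.1 Case 1: Far Fewer Labels than Strata

**Proposition 1 (Exact Staircase).** *Fix $r\ge1$. Along any sequence of parameters with $K/n\to0$, $m/m_r\to\infty$ and $m/m_{r+1}\to0$,*
$$\lim\mathcal E=\lim\mathcal L=\frac{(1-\gamma)\,\delta_r}{2}=\frac{1-\gamma}{\rho^{-r}+\rho^r}.$$
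*The limits are unchanged if the positive subdomain is known ($|\mathcal A|=1$), and also if the learner may output any vector in $\{0,1\}^n$.*

In this regime $m/K\to0$, so almost all of $K$ strata receive no label. The error can nevertheless be made an arbitrarily small constant by taking $r$ large. On the other hand, between two thresholds, polynomially many more labels do not lower the limit at all.

### 4.2 Case 2: Any Number of Labels

**Proposition 2 (Minimax Rate).** *For all parameters allowed in Section 3,*
$$\mathcal E\asymp\mathcal L\asymp\Psi:=\sqrt{\frac Vm}+\frac Kn+\max_{r\ge1}\ \rho^r\min\Big\{1,\frac{m_r}m\Big\}.$$
*The lower bounds hold with $|\mathcal A|=1$.*

The first term is needed even when the propensity scores are known. The second comes from strata with few examples, and the third from strata with few labels. The third has a closed form once $m\ge K$.

**Corollary 1.** *If $V\le K\le m$ and $L=\ln(K/V)$, then*
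$$\mathcal E\asymp\mathcal L\asymp\sqrt{\frac Vm}+\frac Km\Big(a+\sqrt{1+L}\,\exp\big(-2\sqrt{L\ln(1/\rho)}\big)\Big).$$

**Side Note on the Reduction to SCAR.** Let $\mathcal A=\{A\}$. Call an estimator *stratified* if, for hypotheses that agree on $A$, its estimated risk differences are those of (1), with one score $\hat e_j\ge a/2$ per stratum computed from that stratum's labels alone. Any SCAR method may supply these scores, provided its output is kept above $a/2$.

**Proposition 3 (Error of the Reduction).** *Over designs with $|\mathcal A|=1$, the minimax estimation error of stratified estimators is*
$$\asymp\min\Big\{1,\ \sqrt{\frac Vm}+\frac Km\Big\}.$$
*If $K/n\to0$ and $m/K\to0$, its lower limit is at least $(1-\gamma)\delta_1/2$.*

Thus the reduction never passes the first step of the staircase. In Corollary 1, the bracket is the factor by which its term $K/m$ can be improved.

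## 5 Learning without Estimating the Propensity Scores

### 5.1 Polynomial Weighting

A stratum with few labels reveals little about its propensity score $e$. Yet any low-degree polynomial in $e$ has an unbiased estimate, because $l$ examples of the positive subdomain are all labeled with probability $e^l$. These estimates are very noisy, but the noise averages out over the strata. We use
$$w(u)=1-\delta_r\,T_r\Big(\frac{\Gamma+1-2u}{\Gamma-1}\Big)=\sum_{l=1}^r w_lu^l,\tag{2}$$
which satisfies $w(0)=0$ and $|w-1|\le\delta_r$ on $[1,\Gamma]$.

Since $w(0)=0$, the weight $w(e/a)/e$ is a polynomial in $e$, and it can take the place of $1/e$. We obtain an estimate of the risk in which each example counts $w(e/a)\approx1$ times. The degree is chosen according to the size of the stratum. Very large strata use a plug-in estimate instead.

### 5.2 Indistinguishable Labeling Mechanisms

The hard instance draws each stratum's value of $e/a$ from the $r+1$ points where $|w-1|=\delta_r$. Outside the positive subdomain, the class alternates from one point to the next. With suitable probabilities for the points, reversing the alternation changes the fraction of positives there by $\delta_r$, but leaves the joint law of any $r$ labels unchanged. The two versions cannot be told apart until strata start to receive $r+1$ labels.

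## 6 Numerical Illustration

We evaluate the bounds at $\Gamma=4$, the ratio used in the experiments of [1], so that $\rho=1/3$. We keep $V$ fixed. The numbers below are values of the proved formulas, not simulations.

**Q1. How much does combining strata help?** Let $K\to\infty$, $K/n\to0$ and $m=K^\alpha$. The limiting errors, divided by $1-\gamma$, are:

| Range of $\alpha$ | Optimal method | Stratified estimators |
|---|---|---|
| $(0,1/2)$ | $3/10$ | $\ge0.3$ |
| $(1/2,2/3)$ | $9/82\approx0.110$ | $\ge0.3$ |
| $(2/3,3/4)$ | $27/730\approx0.037$ | $\ge0.3$ |
| $(3/4,4/5)$ | $81/6562\approx0.012$ | $\ge0.3$ |

**Q2. When is the reduction good enough?** If $a$ is a constant, such as $0.2$, then $K/m$ and $K/n$ have the same order, and the reduction is rate-optimal. An unbounded gain requires rare labels.

**Q3. What does an extra propensity attribute cost?** Each binary attribute multiplies the threshold $m_r$ by $2^{1-1/r}$. The experiments of [1] found no such effect. There is no conflict, since they use at most four attributes and a propensity score of product form.

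## 7 Related Work

Coudray et al. [3] prove nearly matching risk bounds under SAR when the propensity scores of the labeled examples are known. Their rate without a margin corresponds to our first term. It shows that a dependence on $a$, which is missing from Propositions 1 and 2 of [1], is necessary. Mansouri and Ben-David [9] give finite-sample bounds for realizable SAR learning, and multiplicative guarantees for agnostic SCAR learning with an unknown class prior. Other work treats identifiability [5] or parametric propensity models [6, 11]. We know of no earlier minimax bound that accounts for the number of propensity strata in PU learning.

The closest statistical result concerns treatment effects with a $K$-valued confounder under fixed overlap. Zeng et al. [15] show that standard estimators have error of order $K/n+n^{-1/2}$, and they prove a lower bound of order $K/(n\log n)+n^{-1/2}$. Tan and Syrgkanis [13] report a matching estimator. In that model the treatment is observed for every unit, whereas in PU data an unlabeled example may be negative or merely unselected. The gain over plug-in estimation in Corollary 1 can exceed every power of $\log K$.

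Pairing polynomial estimators with moment-matching priors is an established method [8]. Wu and Yang [14] use shifted Chebyshev polynomials and the approximation of $1/x$ to estimate support size. Thresholds of the form $K^{1-1/r}$ occur in Raskhodnikova et al. [10]. They also occur in Kong and Valiant [7], together with errors that decay geometrically in $r$. Selecting a positive subdomain by its label frequency follows [2, 12]. We borrow these ideas. What is new is the exact limit for PU estimation and learning, and the rate that is sharp jointly in $K$, $V$, $m$ and $n$.

## 8 Conclusions

For finite hypothesis spaces on a fixed dataset, with bounded propensity ratios and a positive subdomain, we determined how far the reduction from SAR to SCAR can be improved. With rare labels, polynomial weighting reaches any fixed accuracy from far fewer labels than strata, and no method has a better rate. The lower bounds rely on arbitrary propensity scores across strata and on a misspecified hypothesis space, so parametric assumptions may avoid them. The sharp dependence of the constants in Proposition 2 on $\Gamma$ and $\gamma$ remains open.

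## Appendix A: Derivation of the Estimators

Put $z_i=2y_i-1$, $c_i=1-2h_i$ and $\lambda_j=an_j$. For a group $G$ of strata, let
$$\mu=\sum_{j\in G}\lambda_j,\qquad F_G(h)=a\sum_{j\in G}\sum_{i\in I_j}c_iz_i .$$
For any partition of the strata into groups,
$$R(h)=\frac12+\frac1{2m}\sum_GF_G(h).\tag{3}$$
We may therefore treat each group separately. Estimating $F_G$ by $0$ has error at most $\mu$.

For a candidate $A\in\mathcal A$, let $A_j=A\cap I_j$ and $N_j=|A_j|$, and let $\varphi_j$ be the fraction of negatives in $A_j$. Define
$$S_j=\sum_{i\in A_j}s_i,\quad X_j=\sum_{i\in I_j\setminus A}c_is_i,\quad Q_j=\sum_{i\in I_j\setminus A}c_i,\quad \iota(A)=\sum_{j\in G}\lambda_j\varphi_j .$$
For fixed $A$ and $h$, the variables $S_j$ and $X_j$ are independent.

**Lemma 1.** *Consider at most $4^V$ random variables $Y$. Suppose each is a sum of martingale differences that are bounded by $D$ and whose conditional variances sum to at most $\sigma^2$. Then $\mathbb E\max|Y|\le3(\sigma\sqrt V+DV)$.*

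*Proof.* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\pm tY)\le\exp(t^2\sigma^2)$ for $0<t\le1/D$. By Jensen's inequality, $\mathbb E\max|Y|\le\ell/t+t\sigma^2$, where $\ell=\ln(2\cdot4^V)\le2.1V$. Take $t=\min\{1/D,\sqrt\ell/\sigma\}$. ∎

**Lemma 2 (Selecting the subdomain).** *Let $\hat A$ maximize $U(A)=\sum_{j\in G}n_jS_j/N_j$ over $\mathcal A$. Then $\mathbb E\,\iota(\hat A)\lesssim\sqrt{V\mu}+V$.*

*Proof.* If $au_j$ is the propensity score on $I_j$, then $\mathbb EU(A)=\sum_j\lambda_ju_j(1-\varphi_j)$. As $u_j\ge1$, we get $\iota(A)\le\mathbb EU(A^*)-\mathbb EU(A)$ for each fixed $A$. Hence $\iota(\hat A)\le2\max_A|U(A)-\mathbb EU(A)|$. Each label has coefficient at most $1/\gamma$ in $U(A)$, and the variance of $U(A)$ is at most $\Gamma\mu/\gamma^2$. Apply Lemma 1. ∎

**Lemma 3 (Plug-in weighting).** *Let $W_j=1/\max\{\frac{S_j+1}{N_j+1},\frac a2\}$ and*
$$\hat F^A(h)=a\sum_{j\in G}\Big(\sum_{i\in A_j}c_i+2W_jX_j-Q_j\Big).$$
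*Then*
$$\mathbb E\max_h|\hat F^{\hat A}(h)-F_G(h)|\lesssim\sum_{j\in G}\lambda_j\exp(-\gamma\lambda_j/8)+\sqrt{V\mu}+V .$$

*Proof.* Fix $A$ and $h$, and let $e$ be the propensity score on $I_j$. First suppose $\varphi_j=0$. The identity
$$e\,\tfrac{N+1}{l+1}\Pr(\mathrm{Bin}(N,e)=l)=\Pr(\mathrm{Bin}(N+1,e)=l+1)$$
and the Chernoff bound give
$$1\ge e\,\mathbb EW_j\ge\Pr\big(\mathrm{Bin}(N_j+1,e)\ge a(N_j+1)/2\big)\ge1-\exp(-\gamma\lambda_j/8).$$
In general, changing one label changes $W_j$ by at most $4/(a^2(N_j+1))$. Turning the negatives of $A_j$ into positives adds $e\varphi_jN_j$ labels in expectation. Therefore
$$|e\,\mathbb EW_j-1|\le\exp(-\gamma\lambda_j/8)+4\Gamma^2\varphi_j.$$
Treating all of $A_j$ as positive costs at most $2\lambda_j\varphi_j$. So
$$|\mathbb E\hat F^A(h)-F_G(h)|\lesssim\sum_j\lambda_j\exp(-\gamma\lambda_j/8)+\iota(A).$$

For the fluctuations, reveal the labels one at a time, starting with those in $A$. Given all labels in $A$, the conditional mean of $\hat F^A(h)$ is a constant plus $2a\sum_jW_j\,\mathbb EX_j$. Since $|\mathbb EX_j|\le bn_j$, one label in $A$ changes this by at most $8\Gamma/\gamma$. Each later label has a coefficient of absolute value $2aW_j\le4$.

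Every martingale difference thus has the form $(s_i-\mathbb Es_i)D_i$, where $D_i$ is determined by the past and $|D_i|\le8\Gamma/\gamma$. The conditional variances sum to $\lesssim\mu$. Apply Lemma 1 over all pairs $(A,h)$, and then Lemma 2. ∎

**Lemma 4 (Polynomial weighting).** *There is a constant $B=B(\Gamma,\gamma)\ge1$ with the following property. Let $r\ge1$, and suppose $0<t\le\lambda_j\le\Lambda$ and $\gamma n_j\ge r$ for all $j\in G$. Put $\omega_i=1$ for $i\in\hat A$ and $\omega_i=w(e_i/a)$ otherwise. Then some estimator $\hat F_G$ satisfies*
$$\mathbb E\max_h\Big|\hat F_G(h)-a\sum_{j\in G}\sum_{i\in I_j}\omega_ic_iz_i\Big|\le B^r\Big(\sqrt{V\mu\,(\Lambda+r^rt^{1-r})}+V\Big).\tag{4}$$
*The weighted sum in (4) differs from $F_G(h)$ by at most $\delta_r\mu$.*

*Proof.* The last claim follows from $|\omega_i-1|\le\delta_r$. The polynomial $1-w$ equals $1$ at zero and has all its roots in $[1,\Gamma]$. Hence $|w_l|\le\binom rl$ and $\sum_l|w_l|\Gamma^l\le(1+\Gamma)^r$. Fix $A$ and $h$, and define
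$$P_{j,l}=a^{-l}\binom{S_j}l\Big/\binom{N_j}l,\qquad Z_j=\sum_{l=1}^rw_l\big(2P_{j,l-1}X_j-aP_{j,l}Q_j\big).$$
Note that $a^lP_{j,l}$ is the average of $\prod_{i\in T}s_i$ over the $l$-subsets $T$ of $A_j$.

*Mean.* Let $au_j$ be the propensity score on $I_j$. A random $l$-subset contains a negative with probability at most $l\varphi_j$, so $|\mathbb EP_{j,l}-u_j^l|\le l\varphi_j\Gamma^l$. Also $\mathbb EX_j=au_j\sum_{i\in I_j\setminus A}c_iy_i$. It follows that
$$\Big|\mathbb EZ_j-a\,w(u_j)\sum_{i\in I_j\setminus A}c_iz_i\Big|\le3r(1+\Gamma)^r\lambda_j\varphi_j .$$

*Second moment.* Let $T,T'$ be independent uniform $l$-subsets of $A_j$. A fixed set $T_0$ lies in $T'$ with probability at most $(l/N_j)^{|T_0|}$. Summing over the possible values $T_0\subseteq T$ of the intersection gives
$$\mathbb EP_{j,l}^2\le\Gamma^{2l}\,\mathbb E\,b^{-|T\cap T'|}\le\Gamma^{2l}\Big(1+\frac l{N_jb}\Big)^l\le\Gamma^{2l}\kappa_j^l,\qquad\kappa_j:=1+\frac r{\gamma\lambda_j}.$$
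Moreover, $\mathbb EX_j^2\le\Gamma\lambda_j+\Gamma^2\lambda_j^2\le\Gamma^2\lambda_j^2\kappa_j$. Independence and the triangle inequality in $L^2$ give $\mathbb EZ_j^2\le9(1+\Gamma)^{2r}\lambda_j^2\kappa_j^r$. Since $\kappa_j^r\le(2/\gamma)^r(1+(r/\lambda_j)^r)$,
$$\sum_{j\in G}\mathbb EZ_j^2\le\sigma^2:=9(1+\Gamma)^{2r}(2/\gamma)^r\mu\,(\Lambda+r^rt^{1-r}).$$

*Clipping.* Let $\bar Z_j$ be $Z_j$ clipped to $[-\sigma/\sqrt V,\sigma/\sqrt V]$. Then $\sum_j\mathbb E|Z_j-\bar Z_j|\le\sigma\sqrt V$. The $\bar Z_j$ are independent, so Lemma 1 gives
$$\mathbb E\max_{A,h}\Big|\sum_j(\bar Z_j-\mathbb E\bar Z_j)\Big|\le9\sigma\sqrt V.$$

Let $\hat F_G(h)$ be $\sum_{j\in G}\big(a\sum_{i\in A_j}c_i+\bar Z_j\big)$ evaluated at $A=\hat A$. The left side of (4) is at most
$$10\sigma\sqrt V+\big(3r(1+\Gamma)^r+2\big)\,\mathbb E\,\iota(\hat A).$$
Finally, $\Lambda+r^rt^{1-r}\ge1$ because $t\le\Lambda$. Lemma 2 now gives (4). ∎

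## Appendix B: Derivation of the Hard Instances

Consider a stratum of size $N$ in which $\lceil\gamma N\rceil$ examples form the known positive subdomain. Call the other $N'=\lfloor(1-\gamma)N\rfloor$ examples *free*.

**Lemma 5.** *For each $r\ge1$ there are priors $\pi_+$ and $\pi_-$ on the stratum's propensity score $e\in[a,b]$ and on a sign $z$ shared by its free examples, with $\mathbb E_\pm z=\pm\delta_r$. The total variation distance $\tau$ between the two resulting laws of the labels is zero if $N\le r$. If $\eta:=6Nb/(r+1)\le1/2$, then $\tau\le\eta^{r+1}$.*

*Proof.* Let $1=\nu_0<\dots<\nu_r=\Gamma$ be the points with $T_r\big(\frac{\Gamma+1-2\nu_p}{\Gamma-1}\big)=(-1)^p$. By Lagrange interpolation, every polynomial $f$ of degree at most $r$ satisfies
$$f(0)=\sum_p\ell_pf(\nu_p),\qquad\ell_p=\prod_{p'\ne p}\frac{\nu_{p'}}{\nu_{p'}-\nu_p}.$$
The sign of $\ell_p$ is $(-1)^p$. Applying the formula to the shifted Chebyshev polynomial and to the monomials gives
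$$\sum_p|\ell_p|=\frac1{\delta_r},\qquad\sum_p\ell_p=1,\qquad\sum_p\ell_p\nu_p^l=0\quad(1\le l\le r).$$
Under $\pi_\pm$, draw $p$ with probability $\delta_r|\ell_p|$, and set $e=a\nu_p$ and $z=\pm(-1)^p$. Then $\mathbb E_\pm z=\pm\delta_r$.

Let $T$ be a set of $l\ge1$ examples. If none is free, $\prod_{i\in T}s_i$ has the same mean under both priors. Otherwise its mean is $\mathbb E_\pm[e^l(1+z)/2]$, and the two values differ by $\delta_ra^l\sum_p\ell_p\nu_p^l$. This vanishes for $l\le r$. For every $l$, both means lie in $[0,b^l]$.

The indicator of any event is a multilinear polynomial in the labels. By inclusion-exclusion, its coefficients of degree $l\ge1$ have absolute value at most $2^{l-1}$. Hence
$$\tau\le\sum_{l=r+1}^N\binom Nl2^{l-1}b^l .$$
The sum is empty if $N\le r$. Since $\binom Nl\le(3N/l)^l$, it is at most $\frac12\sum_{l>r}\eta^l\le\eta^{r+1}$ when $\eta\le1/2$. ∎

**Lemma 6.** *Let $J,N\ge1$ be integers with $VJ\le K-1$ and $VJN\le n$, and let $r,\tau$ be as in Lemma 5. There is a design with $|\mathcal A|=1$ on which both minimax errors are at least*
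$$\frac{VJN'}{2n}\Big(\delta_r(1-J\tau)-J^{-1/2}\Big).$$
*For learners with arbitrary outputs in $\{0,1\}^n$, the same bound holds with $2Nb$ in place of $J^{-1/2}$.*

*Proof.* Form $V$ blocks, each consisting of $J$ strata as above. Put any remaining examples in one more stratum, inside the positive subdomain and with $e=a$. For $v\in\{\pm1\}^V$, let $h_v$ predict positive on the subdomain and the sign $v_q$ on the free examples of block $q$. If $Y_q$ is the sum of $z_i$ over those free examples, then
$$R(h_v)=\frac1{2n}\Big(VJN'-\sum_qv_qY_q\Big).$$
Draw $\epsilon\in\{\pm1\}^V$ uniformly, and draw the strata of block $q$ independently from $\pi_{\epsilon_q}$. Given $\epsilon$, the variable $Y_q$ has mean $\epsilon_qJN'\delta_r$ and standard deviation at most $N'\sqrt J$. The two laws of a block's labels are at distance $\tau'\le J\tau$, and the blocks are independent. So every statistic $\hat v\in\{\pm1\}$ satisfies $\mathbb E[\hat v\epsilon_q]\le J\tau$. It suffices to bound the errors on average over this prior.

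*Learning.* The expected excess risk of $h_{\hat v}$ is at least
$$\mathbb E[R(h_{\hat v})-R(h_\epsilon)]=\frac1{2n}\sum_q\mathbb E[(\epsilon_q-\hat v_q)Y_q].$$
Here $\mathbb E[\epsilon_qY_q]=JN'\delta_r$ and $\mathbb E[\hat v_qY_q]\le JN'\delta_rJ\tau+N'\sqrt J$. This gives the bound.

*Arbitrary outputs.* Let $\hat v_i$ be the predicted sign of a free example $i$ in block $q$. Let $\tilde v_i$ be the prediction made after erasing all labels in the stratum of $i$. The two differ with probability at most $Nb$. Given $\epsilon_q$, the sign $\tilde v_i$ is independent of $z_i$. Hence $\mathbb E[\hat v_iz_i]\le\delta_rJ\tau+2Nb$, while $\mathbb E[\epsilon_qz_i]=\delta_r$. Sum over the free examples, and note that $h_\epsilon$ makes no mistakes elsewhere.

*Estimation.* Let $R_\epsilon=\mathbb E[R\mid\epsilon]$. Then $\mathbb E\max_h|R-R_\epsilon|\le VN'\sqrt J/(2n)$. Write the two laws of a block's labels as mixtures $(1-\tau')P_0+\tau'P_\pm$ with a common component $P_0$. Let $\mathcal U$ be the set of blocks drawn from $P_0$, and obtain $\epsilon'$ from $\epsilon$ by reversing the signs on $\mathcal U$. The pairs $(\epsilon,s)$ and $(\epsilon',s)$ have the same law, and
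$$R_{\epsilon'}(h_\epsilon)-R_\epsilon(h_\epsilon)=|\mathcal U|\,JN'\delta_r/n.$$
By the triangle inequality, $2\,\mathbb E\max_h|\hat R-R_\epsilon|\ge V(1-\tau')JN'\delta_r/n$. Subtracting the bound on $R-R_\epsilon$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

The assumptions give $m_{r+1}/m_r\to\infty$, and therefore $K/V\to\infty$. Eventually $m_r\ge V$ and $m_{r+1}\le(r+1)K$, so $m/V\to\infty$ and $m/K\to0$.

*Lower bound.* Apply Lemma 6 with $N=\lfloor n/K\rfloor$ and $J=\lfloor(K-1)/V\rfloor$. Both tend to infinity, $VJN'/n\to1-\gamma$, and $Nb\le\Gamma m/K\to0$. By Lemma 5,
$$J\tau\le\frac KV\Big(\frac{6\Gamma m}{(r+1)K}\Big)^{r+1}=\Big(\frac{6\Gamma m}{m_{r+1}}\Big)^{r+1}\to0 .$$
All the bounds of Lemma 6 therefore tend to $(1-\gamma)\delta_r/2$.

*Upper bound for estimation.* Choose $\zeta\to\infty$ so slowly that $\zeta K/n\to0$ and $\zeta m_r/m\to0$. Put $t=m/(\zeta K)$ and $\Lambda=\sqrt{m/V}$. Split the strata into three groups.

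- Those with $\lambda_j<t$ have $\mu\le m/\zeta=o(m)$. Estimate their contribution by zero.
- For those with $\lambda_j>\Lambda$, Lemma 3 gives error $o(m)$.
- The others have $n_j\ge n/(\zeta K)\to\infty$, so Lemma 4 applies. The right side of (4) is $o(m)$, because $V\Lambda/m\to0$ and $Vt^{1-r}/m\le(\zeta m_r/m)^r\to0$.

Let $O$ be the set of examples of the third group that lie outside its selected subdomain. This set is observable, and $|O|\le(1-\gamma)n$. Put $\omega_i=w(e_i/a)$ on $O$ and $\omega_i=1$ elsewhere. By (3), we have an estimator $\hat R$ for which
$$\xi:=\max_h\Big|\hat R(h)-\frac12-\frac1{2n}\sum_i\omega_ic_iz_i\Big|$$
satisfies $\mathbb E\xi\to0$, uniformly over designs and admissible pairs. Its error is at most $\delta_r|O|/(2n)+\xi$, as required.

*Upper bound for learning.* The inequality $\mathcal L\le2\mathcal E$ loses a factor of two, so we randomize. Define the observable payoff
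$$\Pi(h,h')=\hat R(h)-\hat R(h')+\frac{\delta_r}n\big|\{i\in O:h_i\ne h'_i\}\big|.$$
Then $R(h)-R(h')\le\Pi(h,h')+2\xi$.

If $h$ and $h'$ are drawn independently from the same distribution, they disagree on each example with probability at most $1/2$. The mean payoff is then at most $\delta_r|O|/(2n)$. By von Neumann's minimax theorem, some distribution of $h$ on $\mathcal H$ has mean payoff at most this value against every $h'$. Drawing $\hat h$ from it gives expected excess risk at most $(1-\gamma)\delta_r/2+2\mathbb E\xi$. ∎

## Appendix D: Proofs of Proposition 2 and Corollary 1

Put $L=\ln(K/V)$, so that $m_r=Kr\exp(-L/r)$. Since $\mathcal L\le2\mathcal E$, it suffices to show $\mathcal E\lesssim\Psi$ and $\mathcal L\gtrsim\Psi$.

### D.1 Upper Bound

With $B$ from Lemma 4, set
$$\beta=\frac\rho{2B},\qquad c_0=\frac1{8\ln(1/\beta)}.$$
Lemma 3, applied to all strata, gives $\mathcal E\lesssim K/m+\sqrt{V/m}$. This suffices if $L<2/c_0$, so assume $L\ge2/c_0$. Define
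$$\Lambda=\frac{16L}\gamma,\qquad t_r=\frac{m_r}{\beta^2K}+\frac{ar}\gamma,\qquad M_r=\min\{m,Kt_r\}.$$
The sequence $t_r$ is increasing. Since $r\rho^r$ is bounded and $aK=mK/n$,
$$\rho^rM_r\lesssim m\Psi\qquad\text{for all }r\ge1.\tag{5}$$
If $Kt_2>m$, then (5) gives $\Psi\gtrsim1$ and a constant estimate suffices. Otherwise, let $\bar r\ge2$ be the largest integer $r\le c_0L$ with $Kt_r\le m$. By (3), we must estimate $\sum_GF_G$ with error $\lesssim m\Psi$.

*Large strata.* If $\lambda_j>\Lambda$, then $\lambda_j\exp(-\gamma\lambda_j/8)\lesssim\exp(-\gamma\lambda_j/16)\le V/K$. Lemma 3 handles these strata with total error $\lesssim\sqrt{Vm}$.

*Grouping the others.* Those with $\lambda_j<t_2$ have $\mu\le M_2\lesssim m\Psi$, and we estimate their contribution by zero. Put each remaining stratum in the group $G_r$, where $r$ is the largest index in $[2,\bar r]$ with $t_r\le\lambda_j$. Then $\gamma n_j\ge r$, so Lemma 4 applies to $G_r$ with $t=t_r$.

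Let $\mu_r$ be the value of $\mu$ for $G_r$. We claim that
$$\mu_r\lesssim M_{r+1}.\tag{6}$$
Always $\mu_r\le m$. If $r<\bar r$, then $\lambda_j<t_{r+1}$ on $G_r$, which gives (6). If $r=\bar r$, then either $M_{r+1}=m$ or $r+1>c_0L$. In the latter case $t_{r+1}\ge c_0L\exp(-1/c_0)\gtrsim\Lambda$, and $\mu_r\le K\Lambda$ gives (6).

*Bias.* A stratum in $G_r$ with $r<\bar r$ contributes at most
$$\delta_r\lambda_j\le2\rho^rt_{r+1}=2\rho^rM_{r+1}/K\lesssim m\Psi/K .$$
There are at most $K$ such strata. The last group contributes at most $\delta_{\bar r}\mu_{\bar r}\lesssim m\Psi$, by (5) and (6).

*Fluctuations.* We bound the right side of (4). First,
$$Vr^rt_r^{1-r}\le Vt_r\Big(\frac{\beta^2rK}{m_r}\Big)^r=\beta^{2r}Kt_r\le\beta^{2r}M_{r+1}.$$
Second, $M_{r+1}\ge Kt_2\ge V\exp(L/2)$. With (6) and $r\le c_0L$, this gives
$$\sqrt{V\mu_r\Lambda}+V\lesssim\exp(-L/8)\,M_{r+1}\le\beta^rM_{r+1}.$$
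So the right side of (4) is $\lesssim(B\beta)^rM_{r+1}=2^{-r}\rho^rM_{r+1}\lesssim2^{-r}m\Psi$. Summing over $r$ proves the upper bound.

### D.2 Lower Bound

We treat the three terms of $\Psi$ in turn.

*The first term.* Use one stratum with $e=a$. Let
$$n'=\lfloor(1-\gamma)n\rfloor\ge1,\qquad V'=\min\{V,n'\}\asymp V,\qquad N=\lfloor n'/V'\rfloor\asymp n/V.$$
Form $V'$ blocks of $N$ examples, and let all other examples be the positive subdomain. The hypotheses predict positive on the subdomain and an arbitrary sign on each block.

Let $1\le d\le N$ have the parity of $N$. Draw uniform signs $\epsilon_q$, and place $(N+\epsilon_qd)/2$ positives uniformly at random in block $q$. Given its size, the labeled set of a block is uniform under both signs. So the distance between the two laws of a block's labels equals the distance $\tau'$ between the laws $\mathrm{Bin}((N\pm d)/2,a)$. A wrong sign costs $d/n$, and hence
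$$\mathcal L\ge V'd\,(1-\tau')/(2n).$$

Put $d_0=c\sqrt{N/a}$. Since $aN\gtrsim1$, a small constant $c$ ensures both $d_0\le N/2$ and $2c/\sqrt{1-1/\Gamma}\le1/2$.

If $d_0<2$, take $d\in\{1,2\}$. The $d$ additional trials all fail with probability $(1-a)^d$, so $1-\tau'\ge(1-1/\Gamma)^2$.

Otherwise take the largest allowed $d\le d_0$, so that $d\ge d_0/3$. By unimodality, the distance between $\mathrm{Bin}(M,a)$ and $\mathrm{Bin}(M+1,a)$ is $a$ times the largest atom of $\mathrm{Bin}(M,a)$. That atom is at most $(Ma(1-a))^{-1/2}$. Indeed, this follows by Fourier inversion, as the characteristic function has modulus at most $\exp(-2Ma(1-a)x^2/\pi^2)$ on $[-\pi,\pi]$. Summing $d$ such distances with $M\ge N/4$ gives $\tau'\le2d\sqrt{a/(N(1-a))}\le1/2$.

In both cases $\mathcal L\gtrsim Vd_0/n\asymp\sqrt{V/m}$.

Let $L_0\ge1$ be a sufficiently large constant. If $L\le L_0$, then $K\lesssim V$ and $m_r\lesssim rV$, so the first term dominates $\Psi$. From now on assume $L>L_0$. Put $N_0=\lceil2/(1-\gamma)\rceil$, so that $N'\ge(1-\gamma)N/2$ whenever $N\ge N_0$.

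*The second term.* Apply Lemma 6 with $N=r=N_0$ and $J=\lfloor K/(N_0V)\rfloor$. Here $\tau=0$, and $J^{-1/2}\le\delta_{N_0}/2$ for large $L_0$. Thus $\mathcal L\gtrsim K/n$.

*The third term.* Let $\Phi_r=\rho^r\min\{1,m_r/m\}$. We have
$$\frac{\Phi_{r+1}}{\Phi_r}\le\rho\Big(1+\frac1r\Big)\exp\Big(\frac L{r(r+1)}\Big).$$
So the maximum is attained at some $r\le C\sqrt L$, where $C$ depends only on $\rho$. Fix this $r$. If $r=1$, then $\Phi_r\le V/m$ and the first term covers it. Otherwise put
$$N=\Big\lfloor\frac1K\min\Big\{n,\frac{m_r}{12b}\Big\}\Big\rfloor,\qquad J=\Big\lfloor\frac K{2V}\Big\rfloor .$$
If $N<N_0$, then $\Phi_r\lesssim K/n$ and the second term covers it. If $N\ge N_0$, apply Lemmas 5 and 6 with degree $r-1$. We have $6Nb/r\le\frac12(V/K)^{1/r}$, so $J\tau\le1/2$. For large $L_0$,
$$J^{-1/2}\le2\exp(-L/2)\le\tfrac14\rho^{C\sqrt L}\le\tfrac14\delta_{r-1}.$$
Hence $\mathcal L\gtrsim\rho^rKN/n\gtrsim\Phi_r$. This proves Proposition 2. ∎

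### D.3 Proof of Corollary 1

Let $\theta=\ln(1/\rho)$ and $r_*=\sqrt{L/\theta}$. Then
$$\rho^r\frac{m_r}m=\frac Km\exp(-2\sqrt{\theta L})\cdot r\exp\Big(-\frac{\theta(r-r_*)^2}r\Big).$$
The factor after the dot is at most $2r_*$ for $r\le2r_*$, and at most $r\exp(-\theta r/4)\lesssim1$ for larger $r$. At $r=\lfloor r_*\rfloor+1$ it is $\gtrsim\sqrt{1+L}$. For this $r$ we also have $m_r=Kr\exp(-L/r)\lesssim K\le m$, so taking the minimum with $1$ costs only a constant. Finally, $K/n=aK/m$. ∎

## Appendix E: Proof of Proposition 3

When $|\mathcal A|=1$, Lemma 3 applied to all strata yields a stratified estimator. Since $\sum_j\lambda_j\exp(-\gamma\lambda_j/8)\lesssim\min\{m,K\}$, it attains the upper bound.

Proposition 2 gives the lower bounds $\sqrt{V/m}$ and $K/n$, which settles $K=1$. For $K\ge2$, use the design of Lemma 6 with a single block of $J=K-1$ strata, degree $1$, and $Nb\le1/6$. Then $\tau\le9(Nb)^2$.

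The difference $\Delta=R(h_-)-R(h_+)$ has mean $\pm JN'\delta_1/n$ under the two priors. Let $S'_j$ be the number of labeled free examples in stratum $j$. A stratified estimator estimates $\Delta$ by
$$\hat\Delta=\frac1n\sum_{j=1}^J\Big(\frac{2S'_j}{\hat e_j}-N'\Big).$$
Split the variable $aS'_j/(2\hat e_j)$ into its parts on the events $S'_j\le1$ and $S'_j\ge2$. The first part is a function of the stratum's labels with values in $[0,1]$, so its two means differ by at most $\tau$. The second lies between $0$ and $S'_j(S'_j-1)$, so both its means lie in $[0,(Nb)^2]$. The two means of $\hat\Delta$ therefore differ by at most
$$\frac{4J}{an}\cdot10(Nb)^2=\frac{40\,\Gamma JN^2b}n.$$
Since $|\hat\Delta-\Delta|\le2\max_h|\hat R(h)-R(h)|$, the worst-case estimation error is at least
$$\frac J{2n}\big(N'\delta_1-20\,\Gamma N^2b\big).\tag{7}$$

Take $N=\lfloor\min\{n/K,c/a\}\rfloor$ for a small constant $c$. If $N\ge N_0$, then (7) is $\gtrsim KN/n\gtrsim\min\{1,K/m\}$. If $N<N_0$, then $\min\{1,K/m\}\lesssim K/n$, which is already covered.

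For the last claim, take $N=\lfloor n/K\rfloor$. Then $N\to\infty$, $K\to\infty$ and $Nb\to0$, so (7) tends to $(1-\gamma)\delta_1/2$. ∎
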